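# The Cost of Argument Significance: Completeness Results and Conditionally Tight Query Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A facet of an abstract argumentation framework is an argument on which the extensions disagree. The significance of a decision about a facet is the fraction of all facets that it settles. Fichte et al. (2025) classified the complexity of facet reasoning. They left open the exact-count problem for preferred, semi-stable and stage semantics, and bounded the cost of significance by linearly many oracle calls.

We prove that the three open cases are $\mathrm{DP}_2$-complete. Comparing significance with a fixed rational threshold in $(0,1)$ is $\Theta_3^P$-complete for these semantics, and $\Theta_2^P$-complete for admissible, stable and complete semantics. Our main result determines how many yes/no queries to the corresponding $\Sigma_2^P$ or NP oracle a deterministic polynomial-time algorithm needs. For $n$ arguments and additive error $\varepsilon$ at most a constant below $1/2$, the number is
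$$2\log_2\min\{n,1/\varepsilon\}+\log_2\log_2(2+\varepsilon n)\pm O(1),$$
where the lower bound assumes that the polynomial hierarchy does not collapse.

## 1 Introduction

In abstract argumentation [10], a semantics selects sets of jointly acceptable arguments, called *extensions*. A framework can have far more extensions than a user can inspect. Fichte, Fröhlich, Hecher, Lagerkvist, Mahmood, Meier and Persson [13] therefore proposed to work with *facets*, the arguments whose acceptance is still undecided. They call a decision significant if it leaves few facets.

**Example 1.** A traveller chooses between train ($t$) and car ($c$), and between hotel ($h$) and camping ($k$). The two options in each pair attack each other, and $c$ also attacks reading on the way ($r$). The stable extensions are $\{t,r,h\}$, $\{t,r,k\}$, $\{c,h\}$ and $\{c,k\}$, so there are five facets. Approving $t$ settles three of them and has significance $3/5$. Approving $h$ has significance $2/5$.

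The main result of [13] is a complexity classification with two gaps. First, for three semantics, deciding whether there are exactly $k$ facets is only placed in $\mathrm{DP}_2$, and hardness is conjectured. Second, significance has only upper bounds, obtained from linearly many queries to an NP or $\Sigma_2^P$ oracle. We close both gaps and then determine how the cost of significance depends on the required accuracy.

**Contributions.** Table 1 summarizes the following results.

1. We prove the conjectured $\mathrm{DP}_2$-completeness (Theorem 10).
2. We show that comparing significance with a fixed rational threshold in $(0,1)$, and recognizing a most significant decision, are complete for $\Theta_2^P$ or $\Theta_3^P$, depending on the semantics (Theorem 12).
3. Assuming that the polynomial hierarchy does not collapse, we determine up to an additive constant how many oracle queries are needed to approximate significance and the number of facets in deterministic polynomial time (Theorem 13). In particular, exact significance takes $2\log n\pm O(1)$ queries, whereas any fixed error in $(0,1/2)$ takes $\log\log n\pm O(1)$.

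| Problem | Known [13] | This paper |
|---|---|---|
| Exactly $k$ facets, $i=2$ | in $\mathrm{DP}_2$ | $\mathrm{DP}_2$-complete |
| Significance at least $\alpha$, fixed rational $\alpha\in(0,1)$ | in $\Delta^P_{i+1}$ | $\Theta^P_{i+1}$-complete |
| Most significant decision | in $\Delta^P_{i+1}$ | $\Theta^P_{i+1}$-complete |
| Queries for the facet count, factor $1+\varepsilon$ | $O(n)$ | $\log N+\log\log(2+\varepsilon n)\pm O(1)$ |
| Queries for significance, error $\varepsilon$ | $O(n)$ | $2\log N+\log\log(2+\varepsilon n)\pm O(1)$ |

*Table 1: Here $i=1$ for admissible, stable and complete semantics, and $i=2$ for preferred, semi-stable and stage semantics. Queries go to a $\Sigma_i^P$ oracle, $N=\min\{n,1/\varepsilon\}$, and $0\le\varepsilon\le\varepsilon_0$ for a fixed $\varepsilon_0<1/2$. The query lower bounds assume $\Pi_i^P\not\subseteq\Sigma_i^P/\mathrm{poly}$. The last four known bounds are those given by the algorithm of [13, Theorem 24].*

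**Related Work.** Facets come from answer-set programming [1]. There, Rusovac et al. [21] obtained tight results in the DP and $\Theta^P$ families for exact facet counts and for comparisons. These are the closest analogues of Theorems 10 and 12. That comparing counts of yes-instances characterizes $\Theta^P_k$ is also known [19]. In argumentation, Fichte et al. [14] recently proved $\mathrm{DP}_2$-completeness for a different quantity, the maximum distance between two semi-stable or stage extensions.

Our frameworks extend the standard translation of formulas (see [11]) and its variants for preferred [9] and for semi-stable and stage semantics [12]. Making the auxiliary arguments facets follows [13, Lemma 10]. Our square-table encoding uses a classical idea from circuits of unbounded fan-in [8].

Krentel [17] measured optimization problems by their number of oracle queries. Chang, Gasarch and Lund [5] proved trade-offs between queries and accuracy, including $\log\log n\pm O(1)$ queries for approximating clique size within a constant factor of at least two, unless $\mathrm P=\mathrm{NP}$. See also [2, 4, 7]. Our bound for the facet count is of this type.

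Significance needs a further argument. Bounding the number of candidate outputs, as in [2, 5], cannot give more than $\log(1/\varepsilon)+O(1)$, because $O(1/\varepsilon)$ candidates always suffice. We count mind changes [3] separately for each interval of outputs and show that these counts add up (Lemma 16). The hard distributions for this step come from the minimax-and-sampling method of Lipton and Young [18] and Nisan (see [15]). Their one-sided indistinguishability is of the kind studied by Rudich [20]. Kadin [16] first derived a collapse of the polynomial hierarchy from a collapse of the Boolean hierarchy.

## 2 Preliminaries

We write $\log$ for $\log_2$ and $[t]$ for $\{1,\dots,t\}$, and we set $1/0=\infty$. Clauses and truth assignments are viewed as sets of literals, and $\bar\lambda$ is the complement of a literal $\lambda$.

**Complexity Classes.** The class $\mathrm{DP}_2$ consists of the differences of two $\Sigma_2^P$ languages. The class $\Theta^P_{i+1}$ contains the languages decidable in polynomial time with logarithmically many queries to a $\Sigma_i^P$ oracle. Allowing polynomially many non-adaptive queries gives the same class [22]. Hardness refers to polynomial-time many-one reductions. Oracle machines are deterministic, and oracles answer yes or no.

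A *$\Sigma_i$-test* of size $s$ is a predicate $\exists y\,C(x,y)$ if $i=1$, or $\exists y\forall z\,C(x,y,z)$ if $i=2$, where $C$ is a Boolean circuit of size at most $s$. The class $\Sigma_i^P/\mathrm{poly}$ consists of the languages with tests of polynomial size. Yap [23] proved that $\Pi_i^P\subseteq\Sigma_i^P/\mathrm{poly}$ implies $\mathrm{PH}=\Sigma^P_{i+2}$.

**Abstract Argumentation.** An *argumentation framework* (AF) is a finite directed graph $F=(A,R)$. We write $a\to b$ for an attack $(a,b)\in R$. The *range* $E^+$ of $E\subseteq A$ consists of $E$ and all arguments that $E$ attacks. The set $E$ *defends* $a$ if it attacks every attacker of $a$. A set without internal attacks is *conflict-free*. A conflict-free set is

- *admissible* (adm) if it defends its members;
- *complete* (comp) if it consists of exactly the arguments it defends;
- *stable* (stab) if its range is $A$;
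- *preferred* (pref) if it is an inclusion-maximal admissible set;
- *semi-stable* (semi) if it is admissible and has inclusion-maximal range among admissible sets;
- *stage* (stag) if it has inclusion-maximal range among conflict-free sets.

Stable sets satisfy all six definitions. We write $\sigma(F)$ for the set of $\sigma$-extensions. **Throughout, $\sigma$ is one of these six semantics and $i$ is its level:** $i=1$ for adm, comp, stab, and $i=2$ for pref, semi, stag.

An argument is *credulous* if some extension contains it, and *skeptical* if all do. It is a *facet* if it is credulous and not skeptical. Let $\mathcal F_\sigma(F)$ be the set of facets. A *decision* $\ell\in\{a,\bar a\}$ about a facet $a$ retains the extensions that contain or omit $a$, respectively. Let $\mathcal F^\ell_\sigma(F)$ be the facets with respect to the retained extensions. The *significance* of $\ell$ is [13]
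$$\mathbb S_\sigma[F,\ell]=1-\frac{|\mathcal F^\ell_\sigma(F)|}{|\mathcal F_\sigma(F)|}.$$

We use two known observations and include their proofs.

**Lemma 2** (cf. [13]). *The predicates $|\mathcal F_\sigma(F)|\ge k$ and $|\mathcal F^\ell_\sigma(F)|\ge k$, and being a facet, are in $\Sigma_i^P$.*

*Proof.* For each claimed facet, guess two extensions that disagree on it and, if required, respect $\ell$. Verifying an extension is in P for $i=1$ and in coNP for $i=2$. ∎

Let $M$ be a polynomial-time machine with an oracle $B\in\Sigma_i^P$, clocked so that it halts whatever answers it receives. Given $q$, make every run ask exactly $q$ queries: pad short runs with dummy queries, and abort longer runs with a default output. For $0\le j<2^q$, *run $j$* takes the $q$ bits of $j$ as its answers, most significant first, with $1$ meaning yes. Let $v_j(x)$ be its output on input $x$, and let $r(x)$ be the run with the correct answers. If $M$ asks at most $q$ queries on $x$, it outputs $v_{r(x)}(x)$.

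**Lemma 3** (cf. [17]). *Given $(x,1^q,j)$, the value $v_j(x)$ is computable in polynomial time, and the predicate $r(x)\ge j$ is in $\Sigma_i^P$.*

*Proof.* The first statement holds by simulation. Call a run *sound* if all queries that it answers with yes belong to $B$. This is a $\Sigma_i^P$ property. Run $r(x)$ is sound. A larger run first deviates from it by an incorrect yes, so it is not sound. Hence $r(x)\ge j$ iff some run $j'\ge j$ is sound. ∎

## 3 Facet Reasoning

All our lower bounds rest on one encoding. For a language $L$ and a list $\mathbf x=(x_1,\dots,x_t)$, let $\#\mathbf x=|\{j\mid x_j\in L\}|$.

**Lemma 4.** *For every $L\in\Sigma_i^P$ there are a polynomial $\pi$ and an integer function $c(m,t)\le\pi(m)\sqrt t$, computable in time polynomial in $m+t$, with the following property. From a list $\mathbf x$ of $t\ge1$ binary strings of length $m$, one can construct in polynomial time an AF $H(\mathbf x)$ with a distinguished argument $a$ such that*

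1. *$H(\mathbf x)$ has at most $2t+\pi(m)\sqrt t$ arguments;*
2. *$H(\mathbf x)$ has exactly $c(m,t)+\#\mathbf x$ $\sigma$-facets;*
3. *$a$ is a $\sigma$-facet, and exactly one $\sigma$-extension contains it.*

The completeness results use that the offset $c$ is known exactly. The query bounds use that it is much smaller than $t$ for long lists. We take $\pi$ to have positive integer coefficients. Sections 3.1–3.3 prove the lemma, and Section 3.4 gives its first application.

### 3.1 One Formula for Many Instances

By the Cook–Levin construction [6], we can compute in time polynomial in $m$ a CNF $\psi(X,Y,W)$ without tautological clauses, where $X=\{X_1,\dots,X_m\}$, such that for all $x\in\{0,1\}^m$,
$$x\in L\iff\begin{cases}\exists Y\,\exists W\,\psi(x,Y,W)&\text{if } i=1,\\ \exists Y\,\neg\exists W\,\psi(x,Y,W)&\text{if } i=2.\end{cases}$$

Let $s=\lceil\sqrt t\rceil$. Place the indices $j\in[t]$ in distinct cells $(\mathrm{row}(j),\mathrm{col}(j))$ of an $s\times s$ table. Introduce variables $\rho_1,\dots,\rho_s$ for the rows and $\kappa_1,\dots,\kappa_s$ for the columns. For $h\in[s]$, $k\in[m]$ and $\beta\in\{0,1\}$, form the *table clause*
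$$\bar\kappa_h\ \lor\ (X_k\ne\beta)\ \lor\ \bigvee\{\rho_{\mathrm{row}(j)}\mid \mathrm{col}(j)=h,\ x_j[k]=\beta\}.$$
Here $(X_k\neq\beta)$ denotes the corresponding literal. With two further variables $p_1,p_2$, let
$$\varphi=(p_1\lor p_2)\land\bigwedge_C(p_1\lor C),$$
where $C$ ranges over the table clauses and the clauses of $\psi$. The numbers of variables and clauses depend only on $m$ and $t$, and both are at most $\sqrt t\cdot\mathrm{poly}(m)$.

The variables in $X\cup W$ are *inner*, and all others are *outer*. An assignment to the outer variables is *blocked* if no model of $\varphi$ contains it. Let $\tau_j$ consist of $\bar p_1$, $p_2$, $\rho_{\mathrm{row}(j)}$, $\kappa_{\mathrm{col}(j)}$, and the negations of all other row and column variables.

**Claim 5.**

- *(a) Every assignment containing $p_1$ is a model of $\varphi$.*
- *(b) Every clause of $\varphi$ is falsified by an assignment whose outer part is blocked and contains $\bar p_1$.*
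- *(c) If $i=1$, then $x_j\in L$ iff some model contains $\tau_j$. If $i=2$, then $x_j\in L$ iff some blocked outer assignment contains $\tau_j$.*

**Proof of Claim.** Part (a) is immediate. No clause is tautological or contains $\bar p_1$ or $\bar p_2$. Hence each clause can be falsified with $p_1$ and $p_2$ both false, which gives (b).

Under $\tau_j$, the table clauses with $h\neq\mathrm{col}(j)$ are true. For $h=\mathrm{col}(j)$, the disjunction of row variables is true exactly when $x_j[k]=\beta$. So the table clauses reduce to $X=x_j$, and $\varphi$ reduces to $(X=x_j)\land\psi$. This gives (c). ∎

### 3.2 From the Formula to Facets

We define an AF $G$ depending on $\sigma$. It always contains both literals of each variable, the clauses of $\varphi$, and *output arguments* $O=\{o_1,\dots,o_t\}$. Complementary literals attack each other, and each literal attacks the clauses containing it.

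**Admissible, complete and stable semantics.** For every $j$, add $C\to o_j$ for all clauses $C$, and $\bar\lambda\to o_j$ for all $\lambda\in\tau_j$.

**Claim 6.** *The facets of $G$ are the literals, the clauses, and the $o_j$ with $x_j\in L$. No argument is skeptical.*

**Proof of Claim.** For every assignment $\theta$, the set
$$E_\theta=\theta\cup\{C\mid\theta\not\models C\}\cup\{o_j\mid\theta\models\varphi,\ \tau_j\subseteq\theta\}$$
is conflict-free and attacks all other arguments, so it is stable. By Claim 5(a,b), each literal and each clause lies in some but not all of these sets. If $p_1\in\theta$, then $E_\theta$ contains no output argument. If $x_j\in L$, then some $E_\theta$ contains $o_j$.

Conversely, let $E$ be admissible with $o_j\in E$. To defend $o_j$, it must contain $\tau_j$ and a literal of every clause. Its literals are consistent, so they extend to a model containing $\tau_j$. Thus $x_j\in L$. ∎

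**Preferred semantics.** Instead, add arguments $\varphi,b,h_1,\dots,h_t$. Make $b$, all $h_j$ and all clauses self-attacking, and add the attacks

- $C\to\varphi$ for every clause $C$;
- $\varphi\to b$, and $b\to\lambda$ for every inner literal $\lambda$;
- $h_j\to o_j$, $\varphi\to h_j$, and $\bar\lambda\to h_j$ for every $j$ and every $\lambda\in\tau_j$.

**Claim 7.** *The facets of $G$ are the literals, $\varphi$, and the $o_j$ with $x_j\in L$. All output arguments are credulous, and no argument outside $O$ is skeptical.*

**Proof of Claim.** For a model $\theta$, the set $E_\theta=\theta\cup\{\varphi\}\cup O$ is stable. For an outer assignment $\eta$, the set $E'_\eta=\eta\cup\{o_j\mid\tau_j\not\subseteq\eta\}$ is admissible. Indeed, outer literals defend themselves, and $\eta$ attacks $h_j$ whenever $\tau_j\not\subseteq\eta$.

Let $E$ be admissible. If $\varphi\in E$, then $E$ contains a literal of every clause, so $E\subseteq E_\theta$ for a model $\theta$. If $\varphi\notin E$, then $E$ does not attack $b$ and contains no inner literal. Extend its literals to an outer assignment $\eta$. Every $o_j\in E$ is defended by some $\bar\lambda\in E$ with $\lambda\in\tau_j$, so $E\subseteq E'_\eta$. If $\eta$ is not blocked, then also $E'_\eta\subseteq E_\theta$ for a model $\theta$.

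The sets $E_\theta$ for models $\theta$ and $E'_\eta$ for blocked $\eta$ are pairwise incomparable. They are therefore exactly the preferred extensions. By Claim 5(a,b), both kinds exist and every literal occurs in one of them. So $\varphi$ and all literals are facets. Finally, $o_j$ lies in every $E_\theta$, and it is missing from some extension iff a blocked $\eta$ contains $\tau_j$. Now apply Claim 5(c). ∎

**Semi-stable and stage semantics.** Instead, add arguments $\varphi$ and $b$, and a *marker* $\lambda^*$ for every outer literal $\lambda$. Make $b$ and the markers self-attacking, and add the attacks

- $C\to\varphi$ for every clause $C$;
- $\varphi\to b$, and $\lambda\to\lambda^*$ for every outer literal $\lambda$;
- $\varphi\to o_j$ and $\bar\lambda\to o_j$ for every $j$ and every $\lambda\in\tau_j$.

**Claim 8.** *The facets of $G$ are the literals, the clauses, $\varphi$, and the $o_j$ with $x_j\in L$. No argument is skeptical.*

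**Proof of Claim.** For a model $\theta$, put $E_\theta=\theta\cup\{\varphi\}$. For any other assignment, put
$$E_\theta=\theta\cup\{C\mid\theta\not\models C\}\cup\{o_j\mid\tau_j\subseteq\theta\}.$$
These sets are conflict-free. The range of $E_\theta$ omits exactly the markers $\lambda^*$ with $\lambda\notin\theta$ and, if $\theta$ is not a model, the argument $b$. The omitted arguments attack only themselves, so $E_\theta$ is admissible.

Suppose a conflict-free $E$ satisfies $E^+\supsetneq E_\theta^+$. Since $\lambda^*\in E^+$ iff $\lambda\in E$, the set $E$ contains the outer part of $\theta$, and the two ranges agree on markers. They must therefore differ on $b$. So $\theta$ is not a model and $\varphi\in E$. All clauses are then in $E^+\setminus E$, so the literals of $E$ extend to a model. Hence the outer part of $\theta$ is not blocked.

It follows that $E_\theta$ is both semi-stable and stage whenever $\theta$ is a model or has a blocked outer part. By Claim 5, these extensions show that all arguments listed in the claim are facets. Those given by models omit every output argument, so no argument is skeptical.

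Finally, let $x_j\notin L$ and let $E$ be conflict-free with $o_j\in E$. Then $\varphi\notin E$, so $b\notin E^+$. The outer literals of $E$ are consistent with $\tau_j$. By Claim 5(c), some model $\theta$ contains them. Then $E^+\subsetneq E_\theta^+$, so $E$ is neither semi-stable nor stage. ∎

### 3.3 An Argument That Settles All Facets

Let $K=O$ for preferred semantics, and $K=\emptyset$ otherwise. By Claims 6–8, $K$ contains every skeptical argument of $G$, and all its members are credulous.

We obtain $H(\mathbf x)$ from $G$ by adding mutually attacking arguments $a,a'$, and letting $a$ attack every argument of $G$ outside $K$. For semi-stable and stage semantics only, we also add self-attacking arguments $d,d'$ with $a\to d$ and $a'\to d'$.

**Claim 9.** *The extensions of $H(\mathbf x)$ are $\{a\}\cup K$, the sets $\{a'\}\cup E$ with $E\in\sigma(G)$, and, for adm and comp, the empty set.*

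**Proof of Claim.** The set $\{a\}\cup K$ is admissible and includes every conflict-free set containing $a$. For semi and stag, it is the only conflict-free set with $d$ in its range. For the other semantics it is stable. Since $K=\emptyset$ unless $\sigma=\mathrm{pref}$, it is the unique extension containing $a$.

Let $E$ be a set of arguments of $G$. Since $a'$ counters all attacks by $a$, the set $\{a'\}\cup E$ is conflict-free or admissible iff $E$ is so in $G$. When $d,d'$ are absent, the same holds for complete and stable sets. If $K=\emptyset$, the only admissible set containing neither $a$ nor $a'$ is $\emptyset$, which is complete but not stable. This settles the semantics of level 1.

For level 2, consider a conflict-free or admissible set containing neither $a$ nor $a'$. Adding $a'$ preserves this property and strictly enlarges both the set and its range. So every extension without $a$ has the form $\{a'\}\cup E$. All its conflict-free supersets have the same form. For semi and stag, so do all conflict-free sets whose range includes its range, which is $\{a,a',d'\}\cup E^+$. Hence $\{a'\}\cup E$ is maximal in the required sense iff $E$ is maximal in $G$. ∎

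*Proof of Lemma 4.* By Claim 9 and the choice of $K$, every argument of $G$ keeps its credulous and skeptical status in $H(\mathbf x)$. So the facets of $H(\mathbf x)$ are those of $G$ together with $a$ and $a'$. Claims 6–8 give item 2, with an offset that depends only on the numbers of variables and clauses. Claim 9 gives item 3. Apart from the $o_j$ and $h_j$, there are at most $\sqrt t\cdot\mathrm{poly}(m)$ arguments. This gives item 1 and the bound on $c$. ∎

### 3.4 Exact $k$ Facets

We can now settle the case left open in [13].

**Theorem 10.** *For $\sigma\in\{\mathrm{pref},\mathrm{semi},\mathrm{stag}\}$, deciding, given $F$ and $k$, whether $F$ has exactly $k$ $\sigma$-facets is $\mathrm{DP}_2$-complete.*

*Proof.* Membership follows from Lemma 2. For hardness, let $L_1,L_2\in\Sigma_2^P$, and apply Lemma 4 to $L=\{0x\mid x\in L_1\}\cup\{1x\mid x\in L_2\}$. The list $\mathbf x=(0x,0x,1x)$ satisfies $\#\mathbf x=2$ iff $x\in L_1\setminus L_2$. This holds iff $H(\mathbf x)$ has exactly $c(|x|+1,3)+2$ facets. ∎

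## 4 Significance

As in Example 1, two independent components turn significance into a ratio. For lists $\mathbf x,\mathbf y$, each of $t$ strings of length $m$, let $F(\mathbf x,\mathbf y)$ be the disjoint union of $H(\mathbf x)$ and $H(\mathbf y)$. Let $a$ be the distinguished argument of $H(\mathbf x)$. The *type* of this instance is
$$(u,w)=\big(c(m,t)+\#\mathbf x,\ c(m,t)+\#\mathbf y\big).$$

**Lemma 11.** *An instance of type $(u,w)$ has $u+w$ facets, and approving $a$ has significance $u/(u+w)$. This decision has maximum significance iff $u\ge w$. The instance can be padded to any larger number of arguments without changing these facts.*

*Proof.* Conflict-freeness, defence and range are determined componentwise, and a union is maximal iff both parts are. So the extensions are the unions of one extension from each component. A decision about a facet in one component therefore leaves the facets of the other intact. It settles at most $u$ or at most $w$ facets, respectively. By Lemma 4(3), the two distinguished arguments attain these bounds.

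For padding, add isolated arguments, self-attacking unless $\sigma=\mathrm{stab}$. They lie in all extensions for stab, and in none otherwise. ∎

### 4.1 Complexity of Deciding Significance

Both problems below take an AF $F$, an argument $a$ and $\ell\in\{a,\bar a\}$. The answer is no if $a$ is not a facet.

**Theorem 12.** *For every fixed rational $\alpha\in(0,1)$, deciding $\mathbb S_\sigma[F,\ell]\ge\alpha$ is $\Theta^P_{i+1}$-complete. So is deciding whether $\ell$ has maximum significance among all decisions in $F$.*

*Proof.* By Lemma 2, polynomially many non-adaptive queries determine the facets and all significance values. This gives membership.

For hardness, let $M$ decide a language with at most $q=O(\log|x|)$ queries to a $\Sigma_i^P$ oracle. By Lemma 3,
$$L=\{\langle x,j\rangle\mid 0\le j\le 2^q,\ r(x)\ge j\}$$
is in $\Sigma_i^P$. Write $j$ with $q+1$ bits, so that for a given $x$ all pairs have the same length $m$. Note that $\langle x,0\rangle\in L$ and $\langle x,2^q\rangle\notin L$.

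Compute the set $J$ of rejecting runs on $x$. Put $\mathbf x_0=(\langle x,j+1\rangle)_{j\in J}$ and $\mathbf y_0=(\langle x,j\rangle)_{j\in J}$. Then $\#\mathbf y_0-\#\mathbf x_0$ is $1$ if $r(x)\in J$, and $0$ otherwise. So $M$ accepts iff $\#\mathbf x_0\ge\#\mathbf y_0$.

Write $\alpha=\mu/(\mu+\nu)$ with positive integers $\mu,\nu$. Let $t=(\mu+\nu)^2(\pi(m)+2^q)^2$ and $c=c(m,t)$. Then $t$ is polynomial in $|x|$ and $(\mu+\nu)(c+2^q)\le t$. Form $\mathbf x$ from $\mu$ copies of $\mathbf x_0$ and $(\mu-1)c$ copies of $\langle x,0\rangle$, and fill it to length $t$ with copies of $\langle x,2^q\rangle$. Form $\mathbf y$ in the same way from $\mathbf y_0$ and $\nu$. The type of $F(\mathbf x,\mathbf y)$ is
$$u=\mu(c+\#\mathbf x_0),\qquad w=\nu(c+\#\mathbf y_0).$$
By Lemma 11, approving $a$ has significance at least $\alpha$ iff $\nu u\ge\mu w$, that is, iff $M$ accepts $x$. Taking $\mu=\nu=1$ proves hardness of the second problem. ∎

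### 4.2 Computing Significance for Arguments

We turn to the number of oracle queries. For an AF with $n$ arguments and a tolerance $\varepsilon=\varepsilon(n)$, consider two tasks.

- **Task 1.** Given $F$ with $f$ facets, output a rational $v$ with $f/(1+\varepsilon)\le v\le f$.
- **Task 2.** Given $F$ and a decision $\ell$ about a facet, output a rational $v$ with $|v-\mathbb S_\sigma[F,\ell]|\le\varepsilon$.

The choice $\varepsilon=0$ asks for exact values. For $e\in\{1,2\}$, define
$$Q_e(n)=e\cdot\log\min\{n,1/\varepsilon\}+\log\log(2+\varepsilon n).$$

**Theorem 13.** *For every $\varepsilon_0\in(0,1/2)$ there is a constant $C_0$ with the following property. Let $\sigma$ have level $i$, let $e\in\{1,2\}$, and let $\varepsilon(n)\in[0,\varepsilon_0]$ be rational and computable in time polynomial in $n$.*

1. *Task $e$ can be solved in polynomial time with at most $Q_e(n)+C_0$ queries to a $\Sigma_i^P$ oracle.*
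2. *If Task $e$ can be solved in polynomial time with at most $Q_e(n)-C_0$ queries to a $\Sigma_i^P$ oracle for all sufficiently large $n$, then $\Pi_i^P\subseteq\Sigma_i^P/\mathrm{poly}$, and hence $\mathrm{PH}=\Sigma^P_{i+2}$.*

*Proof of item 1.* Let $f=|\mathcal F_\sigma(F)|$ and $g=|\mathcal F^\ell_\sigma(F)|$. By Lemma 2, binary search finds either number with $\lceil\log(n+1)\rceil$ queries. This suffices if $\varepsilon n\le1$.

Otherwise, define a grid by $k_0=0$ and $k_{h+1}=\lfloor(1+\varepsilon)k_h\rfloor+1$. It has at most $1+1/\varepsilon$ points in $[0,1/\varepsilon]$, and at most $1+\ln(\varepsilon n)/\ln(1+\varepsilon)$ points in $(1/\varepsilon,n]$. So binary search finds the largest grid point $k\le f$ with $Q_1(n)+O(1)$ queries. We have $k\le f\le(1+\varepsilon)k$, which solves Task 1.

In Task 2 we have $f\geq 1$, and so $k\ge1$. Find the largest integer $z$ with $g\ge z\varepsilon k$. Since $0\le z\le1+1/\varepsilon$, this takes $\log(1/\varepsilon)+O(1)$ further queries. Now
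$$0\le\frac gk-z\varepsilon<\varepsilon\qquad\text{and}\qquad0\le\frac gk-\frac gf=\frac gf\Big(\frac fk-1\Big)\le\varepsilon.$$
Hence $1-z\varepsilon$ is within $\varepsilon$ of $1-g/f$. ∎

### 4.3 Matching Lower Bounds

For the rest of this section, assume $\Pi_i^P\not\subseteq\Sigma_i^P/\mathrm{poly}$, and fix $L\in\Sigma_i^P$ whose complement is not in $\Sigma_i^P/\mathrm{poly}$. We first find distributions under which replacing a no-instance by a yes-instance can hardly make a small test less likely to accept.

**Lemma 14.** *For every positive polynomial $P$, there are infinitely many $m$ with distributions $D_1$ on $L\cap\{0,1\}^m$ and $D_0$ on $\{0,1\}^m\setminus L$ such that every $\Sigma_i$-test $T$ of size $P(m)$ satisfies*
$$\Pr_{D_1}[T]\ge\Pr_{D_0}[T]-1/P(m).$$

*Proof.* Suppose no such distributions exist for all large $m$. We construct polynomial-size tests for the complement of $L$. Lengths without yes-instances or without no-instances are trivial.

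For any other large $m$, put $\delta=1/P(m)$ and consider a finite zero-sum game. One player picks strings $x_0\notin L$ and $x_1\in L$ of length $m$. The other picks a test $T$ of size $P(m)$ and gains $T(x_0)-T(x_1)$. Apply the supposition to the two marginals of any mixed strategy of the first player. It yields a reply that gains more than $\delta$ in expectation. By the minimax theorem, there is a distribution on tests with
$$\Pr_T[T(x_0)]\ge\Pr_T[T(x_1)]+\delta\quad\text{for all such }x_0,x_1.$$

Let $\gamma=\max_{x_1}\Pr_T[T(x_1)]$. By Hoeffding's inequality and a union bound, some sample of $O(m/\delta^2)$ tests estimates all $2^m$ acceptance probabilities within $\delta/3$. Then $x\notin L$ iff more than a fraction $\gamma+\delta/2$ of the sampled tests accept $x$. This condition is a $\Sigma_i$-test of polynomial size: guess sufficiently many of the tests and their existential witnesses, and for $i=2$ merge their universal quantifiers. This contradicts the choice of $L$. ∎

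Apply Lemma 4 to $L$, and put
$$t=(\pi(m)+m)^6,\qquad n=6t,\qquad c=c(m,t).$$
Then $c\le\pi(m)\sqrt t\le t^{2/3}$, and each $H(\mathbf x)$ has at most $3t$ arguments. From now on, an *instance* is $F(\mathbf x,\mathbf y)$ padded to exactly $n$ arguments, together with the decision to approve $a$. A *point* is a pair of integers in $[t^{2/3},t]$. Points are ordered componentwise.

**Definition 15.** A machine *enters an interval $I$ $k$ times* if there are points $z_1\le\dots\le z_{2k-1}$ such that its output on every instance of type $z_h$ lies in $I$ for odd $h$, and outside $I$ for even $h$.

The next lemma is the central step. It allows different intervals to use unrelated chains of points.

**Lemma 16.** *Let $M$ be a polynomial-time machine with a $\Sigma_i^P$ oracle and rational outputs. For infinitely many $m$, the following holds for every integer $q\le3\log n$. If $M$ asks at most $q$ queries on every instance, and enters pairwise disjoint intervals $I_1,\dots,I_p$ respectively $k_1,\dots,k_p$ times, then*
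$$k_1+\dots+k_p\le2^q.$$

*Proof.* We use the outputs $v_j$ and the correct run $r$ from Lemma 3, as functions of $(\mathbf x,\mathbf y)$. For an interval $I$, put
$$\mathrm{tot}_I=|\{j<2^q\mid v_j\in I\}|,\qquad \mathrm{rank}_I=|\{j<r\mid v_j\in I\}|+|\{j\le r\mid v_j\in I\}|.$$
Then $\mathrm{rank}_I\le2\,\mathrm{tot}_I$, and $\mathrm{rank}_I$ is odd iff $v_r\in I$.

*Tests.* The list of all $v_j$ is computable in time polynomial in $n$. Its entries have polynomially many bits. We can decide membership in $I$ by hard-wiring the least and greatest rationals of that bit length in $I$, if there are any. So "$\mathrm{tot}_I\ge k$" has a circuit of polynomial size.

For a fixed list of the $v_j$, the value $\mathrm{rank}_I$ is nondecreasing in $r$. So "$\mathrm{rank}_I\ge h$" is equivalent to "$r\ge j$" for a number $j\le2^q$ computed from that list. By Lemma 3, it is a $\Sigma_i$-test of polynomial size. These size bounds do not depend on $I$, $k$, $h$ or $q$. Choose a polynomial $P(m)\ge2n^4$ that exceeds them, and let $m,D_0,D_1$ be as in Lemma 14.

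*Distributions.* For a point $z=(u,w)$, draw the first $u-c$ entries of $\mathbf x$ and the first $w-c$ entries of $\mathbf y$ from $D_1$, and all other entries from $D_0$, independently. The resulting instance always has type $z$. Write $\Pr_z$ for this distribution.

If $z\le z'$, we pass from $\Pr_z$ to $\Pr_{z'}$ by changing at most $2t$ entries from $D_0$ to $D_1$, one at a time. At each change, condition on the other entries and apply Lemma 14. With $\delta=2t/P(m)\le1/(6n^3)$, each of the tests $T$ above satisfies
$$\Pr_{z'}[T]\ge\Pr_z[T]-\delta\qquad\text{whenever }z\le z'.\tag{1}$$

*One interval.* Suppose $z_1\le\dots\le z_{2k-1}$ shows that $M$ enters $I$ $k$ times. On instances of type $z_h$, the number $\mathrm{rank}_I$ has the parity of $h$. We claim that
$$\Pr_{z_h}[\mathrm{rank}_I\ge h]\ge1-(h-1)\delta.$$
For $h=1$, this holds because the rank is odd. If it holds for $h$, then (1) gives $\Pr_{z_{h+1}}[\mathrm{rank}_I\ge h]\ge1-h\delta$. On type $z_{h+1}$, parity excludes the value $h$, which completes the induction.

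Now $\mathrm{rank}_I\ge2k-1$ implies $\mathrm{tot}_I\ge k$. Applying (1) once more, to move to the greatest point $(t,t)$, we obtain
$$\Pr_{(t,t)}[\mathrm{tot}_I\ge k]\ge1-2k\delta.\tag{2}$$

*All intervals.* Suppose $\sum_jk_j>2^q$. By shortening chains and discarding intervals, we may assume that the sum is $2^q+1\le n^3+1$. Inequality (2) concerns the same distribution for every interval, and the failure probabilities add up to at most $2(n^3+1)\delta<1$. So a single instance satisfies $\mathrm{tot}_{I_j}\ge k_j$ for all $j$. Since the intervals are disjoint, $\sum_j\mathrm{tot}_{I_j}\le2^q$. This is a contradiction. ∎

It remains to exhibit many intervals that are entered often.

*Proof of Theorem 13, item 2.* Let $M$ solve Task $e$ with at most $q=\lfloor Q_e(n)-C_0\rfloor$ queries for all large $n$. Note that $q\le3\log n$. Take a sufficiently large $m$ from Lemma 16. In particular, let $t\ge4^{12}$.

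Put $\hat\varepsilon=\max\{\varepsilon(n),2/t\}$. The outputs of $M$ also meet the tolerance $\hat\varepsilon$. We show that
$$2^q\ge\gamma\,\hat\varepsilon^{-e}\ln(\hat\varepsilon t)\tag{3}$$
for some $\gamma>0$ depending only on $\varepsilon_0$.

This suffices. We have $1/\hat\varepsilon\ge\min\{n,1/\varepsilon\}/12$. Since $\hat\varepsilon t\ge2$, we also have $\log(2+\varepsilon n)\le\log(7\hat\varepsilon t)\le4\log(\hat\varepsilon t)$. So (3) gives $q\ge Q_e(n)-C_1$ for a constant $C_1$ depending only on $\varepsilon_0$. Choosing $C_0>C_1$ yields a contradiction, which refutes the assumption made at the start of this subsection.

To prove (3), let $f_0=\max\{1/\hat\varepsilon,4t^{2/3}\}$. Then
$$t/f_0=\min\{\hat\varepsilon t,\ t^{1/3}/4\}\ge(\hat\varepsilon t)^{1/4}.$$
For $\xi>1$, call the numbers $f_h=f_0\xi^h\le t$, with $h\ge0$, the *scales*. Their number is at least
$$\frac{\ln(t/f_0)}{\ln\xi}\ge\frac{\ln(\hat\varepsilon t)}{4(\xi-1)}.\tag{4}$$

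**Task 1.** Take $\xi=1+3\hat\varepsilon$. For each scale, split $\lceil f_h\rceil$ as evenly as possible into two integers, which form a point. Since $f_h\ge1/\hat\varepsilon$, the output on instances of this type lies in
$$[f_h/(1+\hat\varepsilon),\ (1+\hat\varepsilon)f_h].$$
These intervals are disjoint, because $(1+\hat\varepsilon)^2<\xi$. Each is entered once. Lemma 16 and (4) give $2^q\ge\ln(\hat\varepsilon t)/(12\hat\varepsilon)$.

**Task 2.** For $f>0$ and $0<s<1$, let
$$z(f,s)=\big(\lceil sf\rceil,\ \lceil(1-s)f\rceil\big).$$
If $(u,w)=z(f,s)$, then $|(1-s)u-sw|\le1$ and $u+w\ge f$. Hence the significance $u/(u+w)$ is within $1/f$ of $s$. We distinguish two cases.

*(I) $\hat\varepsilon\le1/20$.* Let $p=\lfloor1/(10\hat\varepsilon)\rfloor\ge1/(20\hat\varepsilon)$. For $0\le j\le p$, put
$$s_j=\tfrac14+5j\hat\varepsilon\in[\tfrac14,\tfrac34],\qquad I_j=[s_j-2\hat\varepsilon,\ s_j+2\hat\varepsilon].$$
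These intervals are pairwise disjoint. For $f_0\le f\le t$, the pair $z(f,s_j)$ is a point. The output on this type lies in $I_j$, since $1/f\le\hat\varepsilon$.

Take $\xi=1+20\hat\varepsilon$. For $j\ge1$, both $s_j/s_{j-1}$ and $(1-s_{j-1})/(1-s_j)$ lie in $[1,\xi]$. Consequently,
$$z(f_0,s_j)\le z(f_1,s_{j-1})\le z(f_2,s_j)\le z(f_3,s_{j-1})\le\cdots$$
is a chain through all scales. Along it, the outputs alternate between $I_j$ and $I_{j-1}$. By (4), $M$ enters each of $I_1,\dots,I_p$ at least $\ln(\hat\varepsilon t)/(160\hat\varepsilon)$ times. Lemma 16 gives
$$2^q\ge\frac{\ln(\hat\varepsilon t)}{3200\,\hat\varepsilon^2}.$$

*(II) $\hat\varepsilon>1/20$.* Then $\hat\varepsilon=\varepsilon\le\varepsilon_0$. Put $s=(1/2-\varepsilon_0)/3$ and $g_h=t^{2/3}/s^{h+1}$. As long as $g_h\le t$, the pairs
$$z(g_0,s)\le z(g_1,1-s)\le z(g_2,s)\le\cdots$$
are points. They form a chain because $sg_{h+1}=g_h$. Since $1/g_h\le s$, the outputs are alternately at most $2s+\varepsilon_0<1/2$ and at least $1-2s-\varepsilon_0>1/2$.

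The chain has $\lfloor\ln t/(3\ln(1/s))\rfloor$ points. So $M$ enters $(-\infty,1/2)$ $\Omega(\ln t)$ times, with a constant depending only on $\varepsilon_0$. Since $\hat\varepsilon^{-2}\ln(\hat\varepsilon t)\le400\ln t$, Lemma 16 again gives (3). ∎

## 5 Conclusion

The three exact-count problems left open in [13] are $\mathrm{DP}_2$-complete, and the threshold and maximality problems for significance are complete for $\Theta_2^P$ or $\Theta_3^P$. Unless the polynomial hierarchy collapses, two binary searches approximate significance with the optimal number of queries, up to an additive constant. This holds for every tolerance from zero to any fixed bound below $1/2$. At tolerance $1/2$, the constant output $1/2$ needs no queries. Some complexity assumption is necessary, since $\mathrm P=\mathrm{NP}$ would remove the need for an oracle.

Our query lower bounds concern deterministic algorithms with yes/no oracles. They do not cover randomized algorithms or solvers that also return witnesses, and both models are natural subjects for further work.
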